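# Knowledge and Action Bases with Unbounded States: A Verification Trichotomy for Subgraph-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Knowledge and Action Base (KAB) evolves a description logic ABox through actions that create individuals by calling services and may identify individuals created earlier. Verification of first-order $\mu$-calculus properties is known to be decidable under weak acyclicity and, in related frameworks, for states of bounded size. We attach to each state a graph that records its assertions and the past calls that may still matter, and we require these graphs to lie in a class closed under subgraphs. For arbitrary KABs, verification is then decidable if and only if the class has bounded *size*. If each state offers boundedly many updates to choose from, it is decidable if and only if the class has bounded *vertex integrity*. If moreover service calls never range over a large Cartesian product, the exact condition is bounded *tree-depth*. In the last two cases, one action may create, delete and merge unboundedly many individuals. Tree-depth is also the exact frontier for reachability with unrestricted choice, provided that effects are positive and that guards and goals are Boolean combinations of conjunctive queries.

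## 1. Introduction

Verifying a process that manipulates data requires reasoning about infinitely many states. Bagheri Hariri, Calvanese, Montali, De Giacomo, De Masellis, and Felli (2013a) studied this problem for *Knowledge and Action Bases* (KABs). There the data are governed by an ontology, new individuals are denoted by function terms, and equalities between individuals are discovered during the execution. They proved that verification of the first-order $\mu$-calculus $\mu\mathcal L_A$ is undecidable in general and decidable under weak acyclicity.

A weakly acyclic KAB only ever meets finitely many individuals, up to equality. Its authors therefore asked what happens when each single state is bounded instead. In neighboring frameworks, such *state boundedness* has become the standard route to decidability (Belardinelli, Lomuscio, & Patrizi, 2012; Bagheri Hariri et al., 2013b; Calvanese et al., 2018a). Yet it excludes any process that accumulates orders, tickets or records. This raises a more basic question: which restrictions on states make verification decidable, and is a bound on their size really needed?

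We answer this question for all restrictions given by a subgraph-closed class of graphs. Restricting only the concept and role assertions of a state does not work: verification is undecidable even when these mention at most five individuals. We therefore consider the *footprint* of a state, which also records the past service calls that depend on individuals still in use.

Two features of actions then determine the frontier. A KAB has *bounded choice* if each state enables boundedly many different updates, as when actions have no parameters. It has *bounded products* if the calls of one step never pair all members of two large sets, as when services are unary. Our main result, Theorem 3, is the following classification.

| KABs with footprint graphs in a subgraph-closed class $\mathcal C$ | Verification of $\mu\mathcal L_A$ is decidable iff $\mathcal C$ has |
|---|---|
| all | bounded size |
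| those with bounded choice | bounded vertex integrity |
| those with bounded choice and bounded products | bounded tree-depth |

Thus a size bound is optimal in general, but it is unnecessary for processes that treat their data in bulk. The second and third rows allow unbounded states, negation in effects, inferred equalities, and unrestricted quantification across states. The algorithm need not be told the bounds.

The positive results rest on symmetry. A large state without long paths contains many interchangeable parts, and bounded choice prevents the process from singling one of them out. This alone is not enough. With a binary service, a process can try all choices in parallel, and can thereby run a counter machine on forests of stars. This construction separates the second row from the third.

We prove three further results.

- In the second and third rows, once the bounds and everything except the initial ABox are fixed, verification takes polynomial time. One can also verify at once all initial ABoxes under which the bounds are respected.
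- With unrestricted choice, positive effects, and guards and goals that are Boolean combinations of conjunctive queries, reachability is decidable exactly for bounded tree-depth.
- For KABs of the third row whose footprints retain no calls and whose roles come from a fixed TBox, a simple acyclicity condition on that TBox is necessary and sufficient for decidability.

Section 2 recalls KABs and Section 3 introduces footprints. Section 4 states the trichotomy and proves its negative half, and Section 5 proves its positive half. Sections 6 and 7 treat positive effects and fixed TBoxes. Section 8 discusses related work, and Section 9 concludes.

## 2. Knowledge and Action Bases

We use the framework of Bagheri Hariri et al. (2013a).

### 2.1 Knowledge Base Formalism

A basic role $R$ is a role name $P$ or its inverse $P^-$. A basic concept is a concept name $N$ or has the form $\exists R$. A *DL-Lite*$_{\mathrm{NU}}$ TBox $T$ contains inclusions and disjointness assertions between basic concepts and between basic roles, and assertions $(\mathsf{funct}\ R)$ for roles that are not specialized.

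An ABox $A$ is a finite set of assertions $N(t)$, $P(t,t')$ and $t=t'$ over ground terms, and $\mathrm{adom}(A)$ is the set of these terms. Distinct terms may denote the same object, and equality is a congruence.

An *ECQ* is a first-order formula whose atoms are $[x=y]$ and $[q]$, where $q$ is a union of conjunctive queries (UCQ). Every free variable of $q$ occurs in each of its disjuncts. An atom is true if $(T,A)$ entails it, and quantifiers range over $\mathrm{adom}(A)$.

Suppose that $\mathrm{adom}(A)$ is closed under subterms. Let $\approx_A$ be the least equivalence on $\mathrm{adom}(A)$ that contains the asserted equalities and is closed under two rules.

- *Functionality:* if $(\mathsf{funct}\ R)\in T$, both $R(t,u)$ and $R(t',u')$ are asserted, and $t\approx t'$, then $u\approx u'$.
- *Congruence:* if $\vec t\approx\vec t'$, then $f(\vec t)\approx f(\vec t')$.

We rely on the following known facts (Calvanese et al., 2007; Artale et al., 2009; Bagheri Hariri et al., 2013a, Section 2).

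**Theorem 1** *From $T$ one can compute a Boolean UCQ $\mathit{unsat}_T$ such that $A$ is consistent iff $\mathit{unsat}_T$ is false in the quotient $A/{\approx_A}$. Each of its disjuncts consists of one atom, or of two atoms sharing a variable.*

*If $A$ is consistent, then $\approx_A$ is entailed equality, and the answers to $[q]$ are obtained by evaluating a computable UCQ $\mathit{rew}_T(q)$ in $A/{\approx_A}$. Every element of such an answer occurs in a concept or role assertion of the quotient.*

Hence every ECQ can be read as a first-order formula over the quotient. We do so from now on.

### 2.2 Actions and Processes

A KAB is a tuple $\mathcal K=(T,A_0,\Gamma,\Pi)$. The initial ABox $A_0$ is nonempty and consistent. Its terms are constants, and they include all constants used elsewhere.

An action $\gamma\in\Gamma$ has parameters and finitely many effects $[q^+]\wedge Q^-\rightsquigarrow A'$. Here $Q^-$ is an ECQ, and $A'$ is a set of assertions whose terms are constants, variables, or service calls $f(\vec x)$ with at least one argument. The variables of $A'$ and the free variables of $Q^-$ are free in $q^+$.

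The process $\Pi$ is a finite set of rules $Q\mapsto\gamma$. The free variables of the *guard* $Q$ are the parameters of $\gamma$. If $\theta$ satisfies the guard in $A$, then $\mathrm{do}(A,\gamma\theta)$ consists of:

- the right-hand sides of the effects of $\gamma\theta$, instantiated with all answers to their conditions;
- all entailed equalities between terms of $\mathrm{adom}(A)$.

This ABox is a successor of $A$ if it is consistent. Since the equalities $t=t$ are carried over, active domains only grow, and they remain closed under subterms.

### 2.3 Verification Formalism

The formulae of $\mu\mathcal L_A$ are
$$\Phi ::= Q\mid\neg\Phi\mid\Phi\wedge\Phi\mid\exists x.\Phi\mid\langle-\rangle\Phi\mid Z\mid\mu Z.\Phi,$$
where $Q$ is an ECQ and $Z$ occurs positively under its binder. Fixpoint variables denote sets of states. A quantifier picks a term of the current active domain, and its variable keeps that value in later states. *Verification* asks whether a closed formula holds at $A_0$.

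## 3. KAB Footprints

A *configuration* $S$ is a finite relational structure with:

- *facts* $N(a)$ and $P(a,a')$;
- *entries* $f(\vec a)=e$, at most one for each call $f(\vec a)$;
- an element named by each constant of $\Gamma$, $\Pi$ and the formula being verified.

An element is *live* if it occurs in a fact. The *exposed* elements form the least set that contains the live elements, the elements named in $\Gamma$, and the value of every entry with an exposed argument. The configuration $\mathrm{trim}(S)$ is obtained by deleting the entries that have no exposed argument. No element is deleted.

For a reachable ABox $A$, let $\mathrm{cfg}(A)$ be $A/{\approx_A}$ with an entry $f([\vec t\,])=[f(\vec t\,)]$ for each term $f(\vec t\,)\in\mathrm{adom}(A)$. The *footprint* of $A$ is
$$\mathrm{fp}(A)=\mathrm{trim}(\mathrm{cfg}(A)).$$

### 3.1 Executing Actions on Configurations

Let $\gamma$ be an action and $\vec p$ a tuple of elements of $S$. Evaluating the effects of $\gamma(\vec p)$ in $S$ gives a set $U$ of assertions over elements and formal calls $f(\vec a)$. We call $U$ an *update*. It is *enabled* if it arises from some $\gamma$ and $\vec p$ such that $\vec p$ satisfies a guard of $\gamma$. It is applied in three stages.

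1. The extension $\mathrm{ext}(S,U)$ adds a new element $\langle f,\vec a\rangle$ and the entry $f(\vec a)=\langle f,\vec a\rangle$ for each call in $U$ that has no entry yet. It then evaluates the calls in $U$, replaces the old facts by the resulting ones, and records the resulting equalities as a binary relation of *equations*.
2. The operation $\mathrm{merge}$ takes the quotient by the least equivalence that contains the equations and is closed under functionality (on facts) and congruence (on entries).
3. The result is $S[U]=\mathrm{trim}(\mathrm{merge}(\mathrm{ext}(S,U)))$.

We call $S[U]$ a *successor* of $S$ if $U$ is enabled and $\mathit{unsat}_T$ is false in $S[U]$. There is a natural map from $S$ to $S[U]$.

**Lemma 2** *The footprints of the successors of a reachable ABox $A$ are the successors of $\mathrm{fp}(A)$, up to isomorphisms that respect the images of the terms of $A$.*

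*Proof.* By Theorem 1, guards and effect conditions have corresponding answers in $A$ and in $\mathrm{cfg}(A)$. Let $A'=\mathrm{do}(A,\gamma\theta)$, and let $U$ be the corresponding update. Map $\mathrm{adom}(A')$ onto $\mathrm{ext}(\mathrm{cfg}(A),U)$ by sending an old term to its class and a new term $f(\vec t\,)$ to the value of $f([\vec t\,])$.

Terms with the same image are $\approx_{A'}$-equivalent, by the inherited equalities and congruence. The new assertions of $A'$ are mapped onto the facts and equations of the extension, and its function terms onto the entries. Hence $\mathrm{cfg}(A')\cong\mathrm{merge}(\mathrm{ext}(\mathrm{cfg}(A),U))$, and $\mathit{unsat}_T$ decides consistency.

It remains to show that trimming before the step makes no difference. Call an entry of $\mathrm{cfg}(A)$ *hidden* if trimming deletes it. Since $U$ mentions only exposed elements, none of its calls has a hidden entry. So the same new elements are created with or without the hidden entries.

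Let $Y$ consist of the exposed elements and the new ones. All facts, all equations and the values of all non-hidden entries of the extension lie in $Y$. Merging without the hidden entries therefore identifies only elements of $Y$. The arguments of a hidden entry lie outside $Y$, so congruence can match that entry only with itself. Thus hidden entries cause no further identification.

After merging, the image of $Y$ contains the live elements and those named in $\Gamma$, and it is closed under the rule that defines exposure. It contains no argument of a hidden entry. So the hidden entries expose nothing and are deleted again. □

### 3.2 Shapes, Choice, and Products

The *graph* of a configuration has as vertices the elements that occur in facts or entries. Two distinct vertices are adjacent if they occur in a common fact or entry. For $b\ge2$, we say that a configuration:

- is *$b$-shallow* if its graph has no path with more than $b$ vertices;
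- is *$b$-fragile* if deleting at most $b$ suitable vertices from its graph leaves components with at most $b$ vertices each;
- has *$b$-bounded choice* if it enables at most $b$ distinct updates;
- has *$b$-bounded products* if there are no enabled update $U$ and disjoint $b$-element sets $Y_1,Y_2$ such that each $y_1\in Y_1$ and each $y_2\in Y_2$ are arguments of a common call in $U$.

A class of graphs has *bounded tree-depth* iff it satisfies the first condition for some $b$ (Nešetřil & Ossona de Mendez, 2012). It has *bounded vertex integrity* iff it satisfies the second for some $b$. It has *bounded size* if the number of vertices is bounded. Notice that $b$-fragile implies $(b^2+2b)$-shallow.

A KAB is *$\mathcal C$-shaped* if the graphs of all its footprints belong to $\mathcal C$. It has *bounded choice*, or *bounded products*, if a single $b$ works for all its footprints.

A KAB is *memoryless* if its footprints have no entries. By Lemma 2, this holds whenever, after each step, no argument of a call of that step is live or named in $\Gamma$.

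**Example 1** A help desk records tickets and the faults that cause them. Its TBox is
$$\exists\mathsf{cause}\sqsubseteq\mathsf{Ticket},\quad\exists\mathsf{cause}^-\sqsubseteq\mathsf{Fault},\quad\mathsf{Ticket}\sqsubseteq\neg\mathsf{Fault},\quad(\mathsf{funct}\ \mathsf{cause}),$$
and $A_0=\{\mathsf{Clock}(t_0),\mathsf{Current}(d_0)\}$. Four actions are always enabled.

- *Report:* $[\mathsf{Clock}(t)\wedge\mathsf{Current}(d)]\rightsquigarrow\{\mathsf{Clock}(s(t)),\mathsf{cause}(o(t),d)\}$, copying $\mathsf{Current}$ and $\mathsf{cause}$.
- *Shelve:* $[\mathsf{Clock}(t)]\rightsquigarrow\{\mathsf{Clock}(s(t)),\mathsf{Current}(g(t))\}$, copying $\mathsf{cause}$.
- *Diagnose:* $[\mathsf{Ticket}(x)\wedge\mathsf{Current}(d)]\rightsquigarrow\{\mathsf{cause}(x,d)\}$, copying everything.
- *Fix:* $[\mathsf{cause}(x,d)]\wedge\neg[\mathsf{Current}(d)]\rightsquigarrow\{\mathsf{cause}(x,d)\}$, copying $\mathsf{Clock}$ and $\mathsf{Current}$.

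By functionality, *Diagnose* identifies all faults that have tickets with the current one. The states contain arbitrarily many faults with arbitrarily many tickets each, so this KAB is neither weakly acyclic nor state-bounded. It is memoryless, has bounded choice and bounded products, and its graphs are forests of stars. □

## 4. Verification of $\mathcal C$-Shaped KABs

We say that a problem is decidable for a class of KABs if some algorithm halts with the right answer on all inputs from that class.

**Theorem 3** *Let $\mathcal C$ be a class of finite graphs closed under isomorphisms and subgraphs. Verification of $\mu\mathcal L_A$ is decidable:*

*(a) for all $\mathcal C$-shaped KABs iff $\mathcal C$ has bounded size;*

*(b) for the $\mathcal C$-shaped KABs with bounded choice iff $\mathcal C$ has bounded vertex integrity;*

*(c) for the $\mathcal C$-shaped KABs with bounded choice and bounded products iff $\mathcal C$ has bounded tree-depth.*

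In this section we prove the negative half.

**Lemma 4** *Checking formulae $\mu Z.([N(0)]\vee\langle-\rangle Z)$ is undecidable for each of the following kinds of KABs, even with an empty TBox and no equalities asserted by $A_0$ or by effects:*

1. *those without parameters and with unary services, whose graphs are paths and whose footprints have at most five live elements;*
2. *those with unary services whose graphs have no edges;*
3. *those without parameters whose graphs are forests of stars.*

*Proof.* We reduce from the halting problem for two-counter machines started with both counters at zero (Minsky, 1967). The control state $q$ is stored as $\mathsf{At}_q(0)$. Each branch of an instruction becomes an action that is guarded by the control state and the zero test, writes the next control state, and copies whatever it does not replace. The formula asks whether $\mathsf{At}_{\mathrm{halt}}(0)$ is reachable. It remains to represent the counters $j=1,2$.

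*(1)* The concepts $\mathsf{Hi}_j$ and $\mathsf{Lo}_j$ each hold one term $s^i(0)$, initially $0$. The counter is the difference of the two exponents. An increment replaces the term $x$ in $\mathsf{Hi}_j$ by $s(x)$, and a decrement does the same in $\mathsf{Lo}_j$. The zero test is $[\exists x.\mathsf{Hi}_j(x)\wedge\mathsf{Lo}_j(x)]$. The graph is the path $0,s(0),s(s(0)),\dots$

*(2)* The counter is the number of instances of a concept $N_j$. A concept $\mathsf{Clock}$ initially holds a constant that does not occur in $\Gamma$. An increment uses
$$[\mathsf{Clock}(t)]\rightsquigarrow\{\mathsf{Clock}(s(t)),N_j(o(t))\}.$$
A decrement takes a parameter $p$ with $[N_j(p)]$ and copies only the other instances. The zero test is $\neg[\exists x.N_j(x)]$. The KAB is memoryless and has no roles, so its graphs have no edges.

*(3)* The value $n$ is represented by a nonempty family of disjoint stars, each with exactly $n$ leaves. Their centers form the concept $\mathsf{Hub}_j$, and the role $\mathsf{in}_j$ links leaves to centers. Initially each counter has its own single center, a constant that does not occur in $\Gamma$. The zero test is $\neg[\exists x,h.\mathsf{in}_j(x,h)]$. An increment replaces the stars using
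$$\begin{aligned}
[\mathsf{Hub}_j(h)]&\rightsquigarrow\{\mathsf{Hub}_j(u(h)),\ \mathsf{in}_j(o(h),u(h))\},\\
[\mathsf{in}_j(x,h)]&\rightsquigarrow\{\mathsf{in}_j(x,u(h))\}.
\end{aligned}$$
A decrement removes every possible leaf in parallel, replacing the stars using
$$\begin{aligned}
[\mathsf{in}_j(x,h)]&\rightsquigarrow\{\mathsf{Hub}_j(v(x))\},\\
[\mathsf{in}_j(x,h)\wedge\mathsf{in}_j(y,h)]\wedge\neg[x=y]&\rightsquigarrow\{\mathsf{in}_j(w(x,y),v(x))\}.
\end{aligned}$$
Each star with $n\ge1$ leaves becomes $n$ disjoint stars with $n-1$ leaves. The arguments of all calls cease to be live, so the KAB is memoryless. Its graphs therefore consist of the stars and the isolated vertex $0$. □

Part 1 answers the question on state boundedness negatively, when the bound applies to the individuals in concept and role assertions.

**Lemma 5** *A subgraph-closed class of unbounded vertex integrity contains all paths or all forests of stars.*

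*Proof.* Otherwise, for some $d$, it omits both the path with $d$ vertices and the forest of $d$ stars with $d$ leaves each. From a graph of the class, delete a maximal family of vertex-disjoint stars with $d$ leaves. This deletes fewer than $d(d+1)$ vertices. The rest has degree below $d$ and no path with $d$ vertices, so its components have at most $d^d$ vertices. Thus vertex integrity is bounded, a contradiction. □

A subgraph-closed class of unbounded size contains all edgeless graphs, and one of unbounded tree-depth contains all paths. Lemmas 4 and 5 therefore give the three "only if" directions of Theorem 3. Part 2 of Lemma 4 also shows that bounded products alone do not move the frontier of (a).

## 5. Verification of KABs with Bounded Choice

The positive half of Theorem 3 follows from the next result.

**Theorem 6** *Verification of $\mu\mathcal L_A$ is decidable for the KABs that satisfy one of the following conditions for some $b$:*

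*(F) all footprints are $b$-fragile and have $b$-bounded choice;*

*(S) all footprints are $b$-shallow and have $b$-bounded choice and $b$-bounded products.*

*For a given $b$, each condition is itself decidable.*

The proof has five steps.

1. **Pointed configurations.** We turn the formula into a propositional one.
2. **Sunflowers.** We show that a large shallow configuration has many interchangeable parts.
3. **Lifting updates.** We show that deleting one such part commutes with executing an action.
4. **Restoring sunflowers.** We show that the two results again differ only in interchangeable parts.
5. **Assembling the algorithm.** We obtain a finite bisimilar structure.

Fix $\mathcal K$, $\Phi$, $b\ge2$, and one of the conditions (F) and (S). Call a configuration *admissible* if it has the properties listed in that condition.

Admissibility is expressed by a computable first-order sentence. For shallowness this is clear. Fragility says that some $b$ elements meet every connected set of $b+1$ vertices. An update amounts to finitely many relations, one for each form of assertion, such as $P(y_1,f(y_2,y_3))$. Each of these relations is first-order definable from the action parameters. Hence the conditions on choice and products are first-order too.

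In the graph arguments below, elements that occur in no fact or entry count as isolated vertices. This affects neither shallowness nor fragility.

### 5.1 Pointed Configurations

Rename the bound variables of $\Phi$ apart, and let $x_1,\dots,x_k$ be the individual variables quantified outside ECQs. A *point* is a pair $(S,\vec a)$ with $\vec a\in S^k$. The points form a Kripke structure $\mathcal M$:

- its propositions are the ECQs of $\Phi$, evaluated at $\vec a$;
- the relation $\to$ moves to a successor of $S$ and carries $\vec a$ along the natural map;
- the relation $\to_i$ replaces $a_i$ by an arbitrary element of $S$.

Let $\Phi^*$ be the propositional $\mu$-calculus formula obtained by reading $\exists x_i$ as the diamond of $\to_i$.

**Lemma 7** *For any $\vec a$, the formula $\Phi$ holds at $A_0$ iff $\Phi^*$ holds at $(\mathrm{fp}(A_0),\vec a)$.*

*Proof.* Form the analogous structure on pairs $(A,v)$, where $A$ is reachable and $v$ is a valuation in $\mathrm{adom}(A)$. By Theorem 1 and Lemma 2, taking footprints gives a bisimulation between this structure and $\mathcal M$.

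On pairs, $\Phi^*$ has the meaning of $\Phi$, by induction on formulae. Only fixpoints need comment. Inside $\mu Z.\Psi$, no variable in scope at the binder is reassigned, and every other variable is assigned before it is read. So each approximant of $Z$ is independent of the latter variables. For fixed values of the former, it agrees with the corresponding $\mu\mathcal L_A$ approximant on the states containing those values. These states are closed under successors. □

We now fix some constants. Let $r\ge1$ bound the arity of services. Let $\ell\ge\max(b+2b^3,\,2r+2)$ bound the number of variables in each of the following: the guards, the formulae defining updates, the ECQs of $\Phi$, $\mathit{unsat}_T$, the admissibility sentence, and the Horn rules defining merging and exposure. Put
$$\tau=r\ell+2b+k.$$

### 5.2 Sunflowers

A *sunflower of order $n$* in a configuration is a family of disjoint nonempty sets $X_i=\{e_{i,1},\dots,e_{i,s}\}$, for $1\le i\le n$, called *petals*, such that:

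- no fact or entry meets two petals;
- for each permutation $\pi$ of $\{1,\dots,n\}$, the map that sends $e_{i,u}$ to $e_{\pi(i),u}$ and fixes all other elements is an automorphism.

We write $S\prec S'$ if $S$ is obtained from $S'$ by deleting the last petal of a sunflower of order greater than $\tau$. We write $(S,\vec a)\prec(S',\vec a)$ if moreover $\vec a$ lies in $S$.

The next lemma is a standard pruning argument (cf. Gajarský & Hliněný, 2015).

**Lemma 8** *For all $d,m\ge2$ one can compute a number $B(d,m)$ such that every $d$-shallow configuration with more than $B(d,m)$ elements has a sunflower of order $m$. Such a sunflower can be found in polynomial time.*

*Proof.* Take a depth-first search forest of the graph and add a common root. Each branch contains at most $d$ elements. The elements of a fact or entry form a clique, so they lie on one branch.

Label each element with the constants that name it and with the facts and entries in which it is the deepest element, writing each of their elements as its depth. There are finitely many possible labels, and the labeled tree determines the configuration.

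If a node has $m$ children with isomorphic subtrees, these subtrees form a sunflower. This can be tested in polynomial time. Otherwise, induction on the height gives computable bounds on the number of isomorphism types of subtrees and on their size. □

### 5.3 Lifting Updates

Let $G$ be the symmetric group on $\{1,\dots,n\}$, and let $G_i$ be the stabilizer of $i$. For $m\ge5$, the only proper subgroup of $\mathrm{Sym}(m)$ of index below $m$ is the alternating group. Hence:

> $(*)$ In any action of $\mathrm{Sym}(m)$ with $m\ge5$, an object fixed by some transposition is either fixed by the whole group or has an orbit of size at least $m$.

Let $G$ act by automorphisms on a structure $M'$. An induced substructure $M$ is *rich* in $M'$ if, for every set of at most $\ell$ elements of $M'$, some $\pi\in G$ maps the set into $M$ and fixes those of its members that are already in $M$.

**Lemma 9** *Let $M$ be rich in $M'$.*

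1. *First-order formulae with at most $\ell$ variables have the same truth values in $M$ and $M'$ on tuples from $M$.*
2. *A relation defined inductively by Horn rules with at most $\ell$ variables is, in $M$, the restriction of the corresponding relation in $M'$.*
3. *$\mathrm{merge}(M)$ is rich in $\mathrm{merge}(M')$, and $\mathrm{trim}(M)$ is rich in $\mathrm{trim}(M')$.*

*Proof.* Claim 1 follows by induction on formulae, since an existential witness can be moved into $M$ while the parameters stay fixed.

In Claim 2, one inclusion is immediate. For the other, the stages of the induction in $M'$ are $G$-invariant. So a rule instance whose conclusion lies in $M$ can be moved into $M$, keeping its conclusion and the stages of its premises. Induction on stages finishes the argument.

By Claim 2, exposure and the merging equivalence agree in $M$ and $M'$, and both are $G$-invariant. This settles trimming, and it embeds the elements of $\mathrm{merge}(M)$ into $\mathrm{merge}(M')$. If the elements of a fact or entry of $M'$ are equivalent to elements $\vec a$ of $M$, we can move that fact or entry into $M$ while fixing $\vec a$. So the substructure is induced. Richness follows by choosing representatives in $M$ whenever possible. □

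Let $S\prec S'$ through a sunflower of order $n>\tau$. Then $S$ is rich in $S'$: given $\ell$ elements, exchange $X_n$ with another petal that contains none of them. In particular, $S$ is admissible iff $S'$ is.

We assign a *support* to each element of an extension $\mathrm{ext}(S',U')$. It is $\{i\}$ for an element of $X_i$ and empty for the other elements of $S'$. For a new element $\langle f,\vec a\rangle$, it is the union of the supports of $\vec a$. Supports have size at most $r$. Hence the supports of any $\ell$ elements miss at least four of the indices $1,\dots,n-1$.

**Lemma 10** *Let $S\prec S'$ be admissible.*

1. *Every update $U'$ enabled in $S'$ is $G$-invariant. The updates enabled in $S$ are exactly the restrictions $U$ of these updates to assertions over $S$.*
2. *For such $U$ and $U'$, the group $G$ acts on $W'=S'[U']$, and $W=S[U]$ is rich in $W'$. It consists of the elements that have a representative whose support omits $n$. The natural maps into $W$ and $W'$ agree on $S$.*

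*Proof.* The group $G$ permutes the updates enabled in $S'$, of which there are at most $b<n$. The update of $\gamma(\vec p)$ is fixed by any transposition of two petals that avoid $\vec p$. By $(*)$ it is $G$-invariant. It is therefore also the update of $\gamma(\pi\vec p)$ for every $\pi$, so we may take $\vec p$ in $S$. For $\vec p$ in $S$, Lemma 9 shows that the guards agree and that the update in $S$ is the restriction of the update in $S'$.

Since $U'$ is invariant, $G$ acts on $E'=\mathrm{ext}(S',U')$ by $\pi\langle f,\vec a\rangle=\langle f,\pi\vec a\rangle$. A permutation that fixes the support of an element pointwise fixes the element. Let $E$ be induced by the elements whose support omits $n$. Exchanging $n$ with an unused index shows that $E$ is rich in $E'$.

We check that $E=\mathrm{ext}(S,U)$. If $f(\vec a)=e$ is an entry of $S'$ with $\vec a$ in $S$, then $e\in S$. Otherwise moving $e$ into $S$ would give the call a second value. So calls over $S$ have the same entries in $S$ and $S'$.

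Next, suppose that a call over $S$, or a fact or equation over $E$, stems from an assertion of $U'$. Move the elements of that assertion into $S$ while fixing those of the call, fact or equation. Since $U'$ is invariant, this yields an assertion of $U$ from which it also stems. Hence $E=\mathrm{ext}(S,U)$, and Lemma 9 gives Claim 2. □

### 5.4 Restoring Sunflowers

Lemma 10 concerns a single step. To iterate it, we must recover sunflowers whose order still exceeds $\tau$. This is what fails in the star construction of Lemma 4, where every decrement removes a leaf from each star. We keep the notation of Lemma 10.

**Lemma 11** *Under (S), if $W'$ is admissible, then $W=W'$ or $W\prec W'$.*

*Proof.* Suppose that a call in $U'$ has arguments $e_{i,u}$ and $e_{j,v}$ with $i\ne j$. By invariance, there is such a call for all $i\ne j$. The sets $\{e_{1,u},\dots,e_{b,u}\}$ and $\{e_{b+1,v},\dots,e_{2b,v}\}$ then contradict $b$-bounded products. So all supports have size at most one, and each element of $W'$ is fixed by some $G_i$.

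Let $X'_i$ be the set of elements of $W'$ fixed by $G_i$ but not by $G$. Two different stabilizers generate $G$, so these sets are disjoint, and $G$ fixes everything outside them. A permutation $\pi$ maps $X'_i$ onto $X'_{\pi(i)}$ by a bijection that depends only on $i$ and $\pi(i)$. We can therefore enumerate the sets as $X'_i=\{e'_{i,1},e'_{i,2},\dots\}$ with $\pi e'_{i,u}=e'_{\pi(i),u}$.

No fact or entry meets two of these sets. Otherwise the argument of the first paragraph would give a complete bipartite subgraph $K_{b,b}$, and hence a path with $2b$ vertices. So the sets $X'_i$ are all empty or form a sunflower of order $n$.

It remains to show that $W=W'\setminus X'_n$. An element of $W$ is fixed by some $G_i$ with $i\ne n$, so it is not in $X'_n$. Conversely, suppose that an element outside $X'_n$ has a representative with support $\{n\}$. Then the element is fixed by $G$. So it also has a representative with support $\{1\}$, and it lies in $W$. □

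**Lemma 12** *Under (F), if $W'$ is admissible, there is a chain $W=W_0\prec\dots\prec W_m=W'$ with $m\ge0$.*

*Proof.* Let $V$ be a set of at most $b$ vertices witnessing that $W'$ is $b$-fragile. Vertices outside $V$ have degree below $2b$, so at most $b$ vertices have degree $2b$ or more. Let $H$ consist of these vertices and the elements named by constants. Every element of $W'$ is fixed by some transposition. By $(*)$, the group $G$ fixes $H$ pointwise, and by richness $H\subseteq W$.

The group $G$ permutes the components of the graph with $H$ removed. A component that avoids $V$ has at most $b$ elements. Any other component contains at most $b$ vertices of $V$, each with fewer than $2b$ neighbors. Each of its remaining vertices lies with one of these neighbors in a component of the graph with $V$ removed. Thus every component has at most $b+2b^3\le\ell$ elements.

Let $D$ be a component not contained in $W$. By richness, some $\pi$ maps $D$ into $W$ and fixes $D\cap W$. If $D\cap W$ were nonempty, we would have $\pi D=D$, which is impossible. So $D$ is disjoint from $W$, and $D_0=\pi D$ is a different component, contained in $W$.

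The elements of $D_0$ have representatives whose supports omit $n$. Hence $D_0$ is fixed by a transposition in $G_n$, and also by a transposition $(j\ n)$. If $G_n$ fixed $D_0$ as a set, then so would $G$, and we would have $D=D_0$. By $(*)$, the orbit of $D_0$ under $G_n$ therefore has at least $n-1\ge\tau$ members. They all lie in $W$, which is $G_n$-invariant.

We have found $\tau$ components inside $W$, each the image of $D$ under an automorphism fixing $H$ pointwise. No fact or entry meets two components. So these components and $D$ form a sunflower of order $\tau+1$ in every induced substructure that consists of $W$, $D$ and further whole components. Deleting the components outside $W$ one at a time gives the chain. □

### 5.5 Assembling the Algorithm

Let $\mathcal M_b$ be $\mathcal M$ with all inadmissible points collapsed into one point $\bot$, which has its own label and no successors. Let $\sim$ be the least equivalence on $\mathcal M_b$ that contains isomorphism and $\prec$.

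We claim that $\sim$ is a bisimulation. It suffices to show that admissible points $(S,\vec a)\prec(S',\vec a)$ have the same labels and match each other's moves up to $\sim$, since such matches compose along chains.

- Their labels agree by Lemma 9.
- A move $\to_i$ that picks an element of $S$ is matched by the same element. An element of $X_n$ is first moved into a petal that avoids $\vec a$, which gives an isomorphic point.
- Their enabled updates correspond by Lemma 10. The results $W$ and $W'$ agree on $\mathit{unsat}_T$ and on admissibility, by Lemma 9. If they are admissible, the successor points are equivalent by Lemma 11 or 12. Otherwise both are $\bot$.

Every admissible configuration is $d$-shallow for $d=b^2+2b$. Put $B=B(d,\tau+k+1)$. By Lemma 8, an admissible point with more than $B$ elements has a sunflower of order $\tau+k+1$. One of its petals avoids $\vec a$ and can be deleted. Repeating this *reduces* the point to an equivalent one with at most $B$ elements.

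Build a finite Kripke structure on $\bot$ and the admissible points with at most $B$ elements, taken up to isomorphism. Its edges follow an edge of $\mathcal M_b$ and then reduce. Since $\sim$ is a bisimulation, each node is bisimilar to the same point of $\mathcal M_b$.

All footprints of $\mathcal K$ are admissible iff the initial point is admissible and its reduction cannot reach $\bot$. This is decidable. When it holds, $\mathcal M$ and $\mathcal M_b$ have the same reachable part. By Lemma 7, checking $\Phi^*$ on the finite structure then decides $\Phi$. Trying both conditions for $b=2,3,\dots$ proves Theorem 6. □

Theorem 6 gives the positive directions of Theorem 3(b) and (c). For (a), graphs of bounded size are shallow and have boundedly many live elements. Updates mention only live elements and constants, so choice and products are bounded as well. This completes the proof of Theorem 3. □

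The finite structure does not depend on the initial ABox, which has a useful consequence.

**Corollary 13** *Fix $T$, $\Gamma$, $\Pi$, $\Phi$, $b$, and one of (F) and (S). Given $A_0$, one can decide in polynomial time whether the condition holds and, if so, whether $\Phi$ holds. It is also decidable, uniformly in the fixed data, whether $\Phi$ holds for all initial ABoxes for which the condition holds.*

*Proof.* Compute $\mathrm{fp}(A_0)$, test its admissibility, reduce it, and look up the answer in a fixed table.

The reduced configuration is an induced substructure of $\mathrm{fp}(A_0)$. So it is itself the footprint of an initial ABox, obtained by naming its elements and listing its facts and the equalities between names. The second claim therefore requires checking only initial footprints with at most $B$ elements. □

## 6. Reachability in Existential KABs

Unbounded choice is needed to process individuals one at a time. For reachability, it can be allowed if we limit negation.

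Call an ECQ *flat* if it is a Boolean combination of atoms $[q]$ and $[x=y]$. A KAB is *existential* if its guards are flat and its effects have the form $[q^+]\rightsquigarrow A'$. *Reachability* asks whether some reachable state satisfies a goal $\exists\vec x.Q$ with $Q$ flat.

**Theorem 14** *Let $\mathcal C$ be as in Theorem 3. Reachability is decidable for the $\mathcal C$-shaped existential KABs iff $\mathcal C$ has bounded tree-depth.*

The KAB of Lemma 4(1) is existential, which gives the negative direction. For the positive one, the substructure order is unsuitable, since additional facts can falsify a guard or cause an inconsistency. We use retracts instead.

Homomorphisms preserve facts, entries and constants. Write $S\unlhd S'$ if there are homomorphisms $i:S\to S'$ and $h:S'\to S$ with $h\circ i=\mathrm{id}$. Then $i$ embeds $S$ as an induced substructure, and flat queries agree on $\vec a$ and $i\vec a$.

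**Lemma 15** *In an existential KAB, let $S\unlhd S'$ through $i$ and $h$. Let $U$ and $U'$ be the updates of $\gamma(\vec p)$ in $S$ and of $\gamma(i\vec p)$ in $S'$. Then $S[U]\unlhd S'[U']$, and either of the two steps is allowed iff the other is.*

*Proof.* Homomorphisms preserve UCQs, so $iU\subseteq U'$ and $hU'\subseteq U$. Extend $i$ to the extensions by sending $\langle f,\vec a\rangle$ to the value of $f(i\vec a)$, and extend $h$ in the same way. The extended maps preserve entries, and hence also facts and equations. Their composition fixes the old elements and preserves entries, so it fixes the new elements too.

Merging and exposure are defined by Horn rules, so both maps preserve them. They thus induce the required retraction. Finally, the guards and $\mathit{unsat}_T$ are evaluated identically on the two sides. □

**Lemma 16** *The $d$-shallow configurations are well-quasi-ordered by $\unlhd$.*

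*Proof.* Use the labeled trees of Lemma 8. A map that preserves the root, parents and labels induces a homomorphism of configurations. So it suffices to prove the claim for trees, by induction on the height.

Trees of bounded height fall into finitely many classes of homomorphic equivalence, since the class of a tree is determined by its root label and the set of classes of its immediate subtrees. From an infinite sequence of trees, take an infinite subsequence on which both data are constant.

By induction and Higman's lemma, the immediate subtrees of some tree are retracts of distinct immediate subtrees of a later one. Map each remaining subtree of the later tree to an equivalent subtree of the earlier one. This gives a retraction. □

*Proof of Theorem 14.* Fix $d$. Let $I_0$ be the set of configurations that satisfy the goal or are not $d$-shallow. Let $I_{j+1}$ consist of $I_j$ and its predecessors. Membership in each $I_j$ is decidable, and each $I_j$ is upward closed by Lemma 15. We compute the minimal $d$-shallow members of these sets by bounding their size.

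Suppose that the minimal members for $I_j$ are known, and let a $d$-shallow $S$ have a successor $W\in I_j$ through $\gamma(\vec p)$. Membership of $W$ is witnessed by a set $Y$ of computably bounded size. This is either the image of a known minimal member, or the set of elements of $d$ facts and entries that form a path with $d+1$ vertices.

Each element of $Y$ is represented by an element of $S$ or by a call on at most $r$ elements of $S$. Mark these elements of $S$, together with $\vec p$. If $S$ exceeds a computable size, Lemma 8 gives a sunflower with an unmarked petal. Folding that petal onto another one gives a proper retract $S_0$ that contains all marked elements.

By Lemma 15, $\gamma(\vec p)$ leads from $S_0$ to a retract $W_0$ of $W$. The image of $W_0$ contains $Y$, because folding fixes the marked elements and hence the calls on them. So $W_0\in I_j$, and $S$ is not minimal in $I_{j+1}$. For $I_0$, the same folding argument applies with the witnesses of the goal marked.

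By Lemma 16 the sequence $I_j$ stabilizes, and we detect this by comparing minimal members. Hence reachability of $I_0$ is decidable. Running this procedure with an unsatisfiable goal for $d=2,3,\dots$ finds a $d$ for which all footprints are $d$-shallow. Running it with that $d$ and the actual goal decides reachability. □

## 7. Verification over a Fixed TBox

For memoryless KABs, the ontology itself can guarantee a suitable shape. The *navigation graph* of $T$ has as nodes the basic roles over the role names of $T$. It has an edge $R\to R'$ if the ABox $\{R(a,a'),R'(a',a'')\}$ is consistent with $T$ and entails no equality between two of its three constants. It can be computed in polynomial time.

**Theorem 17** *Fix $T$. Consider the memoryless KABs with TBox $T$, bounded choice and bounded products that use only role names of $T$, but arbitrary concept names. Verification of $\mu\mathcal L_A$ is decidable for these KABs iff the navigation graph of $T$ is acyclic.*

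*Proof.* In a footprint without entries, every edge comes from a role fact. By Theorem 1, the roles along a path form a walk in the navigation graph. If that graph is acyclic, paths have bounded length, and Theorem 6 applies.

Conversely, take a cycle $R_0\to\dots\to R_{m-1}\to R_0$, repeated if necessary so that $m\ge3$. Indices of roles and concepts are taken modulo $m$. Each ABox $\{R_i(a_i,a_{i+1})\mid i<n\}$ is consistent and entails no nontrivial equality. Indeed, a match of $\mathit{unsat}_T$, or a first nontrivial application of functionality, would involve at most two consecutive assertions.

Using fresh concepts, mark $a_i$ with $L_i$ and the last element with $\mathsf{End}$. Role atoms between named individuals are entailed only between neighbors. So the queries $[L_i(x)\wedge R_i(x,y)\wedge L_{i+1}(y)]$ together define the successor relation of the path.

We now run the construction of Lemma 4(1) on this path, starting with one edge and with all four markers on $a_0$. The markers advance along the successor relation. Every action copies the path and extends it by the effects
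$$[\mathsf{End}(x)\wedge L_i(x)\wedge\mathsf{Clock}(t)]\rightsquigarrow\{R_i(x,o(t)),L_{i+1}(o(t)),\mathsf{End}(o(t)),\mathsf{Clock}(s(t))\},$$
with a clock as in Lemma 4(2). The resulting KAB is memoryless, has no parameters, and uses only unary services. □

**Example 2** The navigation graph for Example 1 has the single edge $\mathsf{cause}\to\mathsf{cause}^-$. So verification remains decidable if we add any concepts and any parameterless actions with unary services, as long as the KAB stays memoryless and uses no other role. □

## 8. Related Work

### 8.1 Bounded States

The weakly acyclic KABs of Bagheri Hariri et al. (2013a) have boundedly many individuals up to equality, so their decidability falls under Theorem 3(a).

State boundedness was developed by Belardinelli et al. (2012), Bagheri Hariri et al. (2013b), and De Giacomo, Lespérance, and Patrizi (2016). Calvanese et al. (2018a) proved the full first-order $\mu$-calculus decidable over generic state-bounded systems. Inputs in those systems may reintroduce forgotten values, so the positive part of (a) is a counterpart of their result for KAB semantics and does not subsume it. Parts (b) and (c) remove the size bound on which those results depend.

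### 8.2 Unbounded Data-Aware Processes

Storing counters in unary relations, as in Lemma 4(2), is a known technique (Bagheri Hariri et al., 2014; Abdulla et al., 2016). Abdulla et al. regain linear-time decidability by letting actions modify only boundedly many recent elements. Deutsch, Li, and Vianu (2016) and Calvanese et al. (2018b) verify linear-time or safety properties of systems with unbounded relations under syntactic restrictions. Theorem 6 is incomparable with these results. It restricts choice and shape, but allows arbitrary first-order conditions in bulk effects, merging, and branching-time properties.

### 8.3 Uninterpreted Programs

Lemma 4(1) is an instance of the known undecidability of programs over uninterpreted functions. Mathur, Madhusudan, and Viswanathan (2019) trace this to recomputed terms and late equalities, and their coherent programs exclude both. Footprints address the same two phenomena by retaining the calls that could be affected.

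### 8.4 Depth and Symmetry

Pruning repeated subtrees is a standard technique for evaluating a formula on one structure (Gajarský & Hliněný, 2015). Supports and symmetry arguments for parallel object creation go back to choiceless computation (Blass, Gurevich, & Shelah, 1999). Our contribution is to determine when pruning remains valid along arbitrarily long executions.

Section 6 uses the backward algorithm of Abdulla, Čerāns, Jonsson, and Tsay (1996). Following Ding (1992), bounded path length has been used to decide coverability for processes, data trees and graph rewriting (Meyer, 2008; Genest, Muscholl, & Wu, 2010; König & Stückrath, 2014; Delzanno & Stückrath, 2014). Lemma 16 combines this idea with the finiteness of homomorphism types at bounded tree-depth (Nešetřil & Ossona de Mendez, 2012). The retract order lets us accommodate negative guards and consistency checks together with bulk creation and merging.

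## 9. Conclusions

Among subgraph-closed restrictions on footprints, the decidability of KAB verification is governed by size, vertex integrity or tree-depth, depending on whether choice and products are bounded. In particular, full $\mu\mathcal L_A$ verification is possible for processes that keep acquiring and storing individuals, within the limits of Theorem 3.

We have not determined the combined complexity. The bound of Lemma 8 is a tower of exponentials whose height grows with the path length. We also leave open the frontier for classes closed only under induced subgraphs, and for services that may return forgotten values.

## References

Abdulla, P. A., Aiswarya, C., Atig, M. F., Montali, M., & Rezine, O. (2016). Recency-bounded verification of dynamic database-driven systems. *PODS*. arXiv:1604.03413.

Abdulla, P. A., Čerāns, K., Jonsson, B., & Tsay, Y.-K. (1996). General decidability theorems for infinite-state systems. *LICS*.

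Artale, A., Calvanese, D., Kontchakov, R., & Zakharyaschev, M. (2009). The DL-Lite family and relations. *JAIR, 36*.

Bagheri Hariri, B., Calvanese, D., Montali, M., De Giacomo, G., De Masellis, R., & Felli, P. (2013a). Description logic knowledge and action bases. *JAIR, 46*. arXiv:1402.0569.

Bagheri Hariri, B., Calvanese, D., De Giacomo, G., Deutsch, A., & Montali, M. (2013b). Verification of relational data-centric dynamic systems with external services. *PODS*.

Bagheri Hariri, B., Calvanese, D., Montali, M., & Deutsch, A. (2014). State-boundedness in data-aware dynamic systems. *KR*.

Belardinelli, F., Lomuscio, A., & Patrizi, F. (2012). An abstraction technique for the verification of artifact-centric systems. *KR*.

Blass, A., Gurevich, Y., & Shelah, S. (1999). Choiceless polynomial time. *Annals of Pure and Applied Logic, 100*.

Calvanese, D., De Giacomo, G., Lembo, D., Lenzerini, M., & Rosati, R. (2007). Tractable reasoning and efficient query answering in description logics: The DL-Lite family. *Journal of Automated Reasoning, 39*.

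Calvanese, D., De Giacomo, G., Montali, M., & Patrizi, F. (2018a). First-order μ-calculus over generic transition systems and applications to the situation calculus. *Information and Computation, 259*.

Calvanese, D., Ghilardi, S., Gianola, A., Montali, M., & Rivkin, A. (2018b). Verification of data-aware processes via array-based systems. arXiv:1806.11459.

De Giacomo, G., Lespérance, Y., & Patrizi, F. (2016). Bounded situation calculus action theories. *Artificial Intelligence, 237*.

Delzanno, G., & Stückrath, J. (2014). Parameterized verification of graph transformation systems with whole neighbourhood operations. arXiv:1407.4394.

Deutsch, A., Li, Y., & Vianu, V. (2016). Verification of hierarchical artifact systems. *PODS*. arXiv:1604.00967.

Ding, G. (1992). Subgraphs and well-quasi-ordering. *Journal of Graph Theory, 16*.

Gajarský, J., & Hliněný, P. (2015). Kernelizing MSO properties of trees of fixed height, and some consequences. *Logical Methods in Computer Science, 11*. arXiv:1204.5194.

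Genest, B., Muscholl, A., & Wu, Z. (2010). Verifying recursive active documents with positive data tree rewriting. arXiv:1003.1010.

König, B., & Stückrath, J. (2014). A general framework for well-structured graph transformation systems. arXiv:1406.4782.

Mathur, U., Madhusudan, P., & Viswanathan, M. (2019). Decidable verification of uninterpreted programs. *POPL*. arXiv:1811.00192.

Meyer, R. (2008). On boundedness in depth in the π-calculus. *IFIP TCS*.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Nešetřil, J., & Ossona de Mendez, P. (2012). *Sparsity: Graphs, Structures, and Algorithms*. Springer.
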